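# Incentive Compatibility Constraints and Vanishing Noise: a Rankine–Hugoniot Condition for the Second Best

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study infinite horizon control problems with an incentive compatibility constraint on the continuation value, when the state in $\mathbb R^n$ is perturbed by a small nondegenerate Brownian noise. The data are bounded and uniformly continuous, the dynamics are Lipschitz, and the control set is compact. Suppose that the planner can adjust the drift slightly at a small cost. We prove that, for all but countably many levels of the outside option, the value function converges almost everywhere as the noise vanishes. The limit does not depend on the covariance of the noise. It is the largest viscosity subsolution of the Hamilton-Jacobi-Bellman equation whose jumps satisfy a Rankine–Hugoniot inequality. Under the same assumption, the deterministic value function violates this inequality at every jump that can be touched by a ball from its low side, so at each such threshold it overstates what can be sustained. Without the adjustment assumption, the largest such subsolution is still an upper bound, and it is the limit after a vanishing relaxation of the problem. Two growth trap models are solved.

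**Key words:** Incentive Compatibility Constraints, Second Best, Small Noise, Viscosity Solutions, Shocks.

**Classifications:** (JEL) C61, C73, O41; (AMS) 49L25, 35B25, 93E20.

## 1 Introduction

This paper asks whether the second best of a deterministic continuous time economy is close to the second best of the same economy with a little noise. A planner controls a state $x$ with velocity $f(x,c)$ and maximizes a discounted payoff. The control $c$ may be used only when the continuation value of the plan is at least an outside option $D(x,c)$.

Such problems describe agreements that no court enforces. Their typical prediction is a threshold: cooperation and growth can be sustained from some stocks of wealth and not from others, see [Benhabib and Radner, 1992, Benhabib and Rustichini, 1996]. In discrete time the value is the largest fixed point of a constrained Bellman operator [Rustichini, 1998], in the spirit of [Abreu et al., 1990]. The continuous time theory is due to [Barucci et al., 1998]. They prove that the value function is a viscosity solution of a Hamilton-Jacobi-Bellman (HJB) equation, show that the equation may have other solutions, and study the endogenous region from which a plan exists. Stochastic models with a fixed amount of noise are treated, for instance, in [Marcet and Marimon, 1992, Miao and Zhang, 2015].

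For an ordinary discounted problem small noise has a small effect. An incentive constraint changes this. Noise pushes the state across the threshold with a probability that does not vanish near it. This lowers the continuation value there and makes some controls unavailable, so the threshold moves and the argument repeats. The problem is to find where this unravelling stops.

We solve it in every dimension, for bounded uniformly continuous data and nondegenerate noise (Assumption 2.1), with no concavity or monotonicity in the state. Let $h(y,u,\nu)$ be the largest speed in the direction $\nu$ that is incentive compatible at $y$ when the continuation value is $u$. Suppose the value jumps from $\ell$ up to $b$ at $y$, in the direction $\nu$. The deterministic problem only needs $h(y,b,\nu)\ge0$. With small noise the requirement is

$$\int_\ell^b h(y,u,\nu)\,du\ \ge\ 0 .$$

Let $W$ be the largest subsolution of the HJB equation whose jumps satisfy this inequality. We prove that $W$ bounds the small noise limit from above. It is exactly the limit if the planner is given an extra drift and a slack in the constraint which vanish after the noise (Theorem 4.6). At regular jumps of $W$ the integral is zero (Proposition 4.7), which is the Rankine–Hugoniot condition for a standing shock.

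If the drift can be adjusted slightly at a small cost (Assumption 5.1), no relaxation is needed. The noisy values converge to $W$ almost everywhere, for all but countably many levels of the outside option (Theorem 5.2). In this case a finite deterministic value function equals $W$ if and only if it has no *cliff*, that is, no jump that can be touched by a ball from its low side (Theorem 5.4). Thus none of these thresholds is robust. In one of our examples the threshold moves by a fixed amount. In the other, arbitrarily small noise can eliminate cooperation altogether.

The jump inequality is a stationary version of the condition introduced in [Giga, 2002] for evolution equations $u_t+H(u,\nabla u)=0$ with shocks. There, viscous approximations are shown to converge under monotonicity hypotheses on the evolution or on the data. Our Hamiltonian depends on the state and may be discontinuous, and the stationary equation has no comparison principle, even with noise. The theory of nonmonotone equations in [Ishii et al., 2021] assumes Lipschitz dependence on the unknown uniformly in the gradient, which excludes the present effect.

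Our main step is to build a noisy plan from an arbitrary semicontinuous subsolution that satisfies the jump inequality. We do this by a sup-convolution whose kernel is a viscous shock profile. The use of front profiles as barriers is borrowed from [Barles et al., 1993], and relaxed limits come from [Barles and Perthame, 1988].

In economics, small Brownian shocks are known to select equilibria in coordination games with frictions [Frankel and Pauzner, 2000, Burdzy et al., 2001]. The drift weights of Section 6.1 have a counterpart there. The effect of persistent exogenous shocks on the best equilibrium of a partnership is studied in discrete time in [McAdams, 2011]. We claim no novelty for the driftless case of Section 6.1, which is of that kind.

Section 2 sets up the problems and Section 3 collects the dynamic programming facts. Section 4 identifies the limit. Section 5 treats adjustable drifts, Section 6 contains the examples, and Section 7 concludes.

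## 2 The Problem

The following hypotheses are in force throughout.

**Assumption 2.1**

*(i) $\mathbf C$ is a compact metric space and $\rho>0$.*

*(ii) $f:\mathbb R^n\times\mathbf C\to\mathbb R^n$ and $f_0,D:\mathbb R^n\times\mathbf C\to\mathbb R$ are bounded and uniformly continuous, and $f$ is Lipschitz in $x$, uniformly in $c$. We fix $M>0$ with $|f_0|\le\rho M$.*

*(iii) $\sigma:\mathbb R^n\to\mathbb R^{n\times n}$ is Lipschitz, and the eigenvalues of $a=\sigma\sigma^T$ lie in $[\Lambda^{-1},\Lambda]$ for some $\Lambda\ge1$.*

Put $\mathbf C(x,u)=\{c\in\mathbf C: D(x,c)\le u\}$. The *deterministic problem* is to maximize $w(0)$, where

$$\dot x=f(x,c),\qquad w(t)=\int_t^\infty e^{-\rho(s-t)}f_0(x(s),c(s))\,ds,$$

subject to $c(t)\in\mathbf C(x(t),w(t))$ for a.e. $t$. Its value is denoted by $V$, with $\sup\emptyset=-\infty$.

We allow chattering: $c(t)$ may be a probability measure carried by $\mathbf C(x(t),w(t))$, and then $f$ and $f_0$ are averaged. By Filippov's lemma this does not change $V$ when the sets $\{(f(x,c),j):c\in\mathbf C(x,u),\ j\le f_0(x,c)\}$ are convex.

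In the *noisy problem*, a plan is a progressively measurable $\mathbf C$-valued function of the path of the state. For $\varepsilon>0$ the equation

$$dX_t=f(X_t,c_t)\,dt+\sqrt{2\varepsilon}\,\sigma(X_t)\,dZ_t,\qquad X_0=x,$$

where $Z$ is a Brownian motion, has a unique weak solution. By Girsanov's theorem, $X_t$ has an a.e. positive density for $t>0$. Let

$$w_t=\mathbb E\Big[\int_t^\infty e^{-\rho(s-t)}f_0(X_s,c_s)\,ds\ \Big|\ \mathcal F_t\Big],$$

where $(\mathcal F_t)$ is the filtration of $X$. A plan is admissible if $w_t\ge D(X_t,c_t)$ holds $dt\otimes\mathbb P$-a.e. The value $V^\varepsilon(x)$ is the supremum of $w_0$ over admissible plans.

For $\tau\ge0$, let $V^\varepsilon_\tau$ be the value when $D$ is replaced by $D-\tau$ and the planner may add any drift of norm at most $\tau$. This is a problem of the same type, and $V^\varepsilon_0=V^\varepsilon$.

For $\tau\in\mathbb R$ and unit vectors $\nu$ define

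$$H_\tau(x,u,p)=\max_{c\in\mathbf C(x,u+\tau)}\{f(x,c)\cdot p+f_0(x,c)\}+\tau|p|,$$

$$h_\tau(x,u,\nu)=\max_{c\in\mathbf C(x,u+\tau)}f(x,c)\cdot\nu+\tau .$$

Over the empty set the first maximum is $-\infty$ and the second is $-\|f\|_\infty$. We omit the index when $\tau=0$.

Both functions are nondecreasing in $u$ and jointly upper semicontinuous (usc) in all variables, including $\tau$. Also $h_{\tau+\theta}\ge h_\tau+\theta$ for $\theta\ge0$. For $\mu\ge0$,

$$\mu h_\tau(x,u,\nu)-\rho M\le H_\tau(x,u,\mu\nu)\le\mu h_\tau(x,u,\nu)+\rho M, \tag{1}$$

where the left inequality requires $\mathbf C(x,u+\tau)\ne\emptyset$. By uniform continuity, for every $\theta>0$ there is $\delta>0$ such that

$$h_\tau(x,u,\nu)\le h_{\tau+\theta}(x',u',\nu')\quad\text{if }\ |x-x'|,\ |u-u'|,\ |\nu-\nu'|\le\delta. \tag{2}$$

The *mean speed*

$$\bar h_\tau(x,\ell,b,\nu)=\int_0^1h_\tau(x,(1-t)\ell+tb,\nu)\,dt$$

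is nondecreasing in $\ell$ and in $b$. By (2), it is continuous where $\ell\neq b$.

Balls $B(x,r)$ are open. The upper and lower semicontinuous envelopes of $v$ are $v^*$ and $v_*$. We write $\limsup^*V^\varepsilon(x)$ and $\liminf_*V^\varepsilon(x)$ for the upper and lower limits of $V^\varepsilon(y)$ as $(\varepsilon,y)\to(0,x)$.

## 3 The Dynamic Programming Inequalities

Consider the equation

$$\rho v=\varepsilon\operatorname{tr}(a\nabla^2v)+H_\tau(x,v,\nabla v)\quad\text{in }\mathbb R^n. \tag{3}$$

A *subsolution* is a bounded usc function $v$ such that "$\le$" holds for every $C^2$ function touching $v$ locally from above, at the point of contact.

The three lemmas of this section adapt the usual self-generation arguments. The first two are stated for $\tau=0$, and therefore hold for all $\tau\ge0$.

**Lemma 3.1** *For $\varepsilon>0$, either $V^\varepsilon\equiv-\infty$, or $(V^\varepsilon)^*$ is a subsolution of (3) with values in $[-M,M]$. If $V$ is finite everywhere, then $V^*$ is a subsolution of (3) with $\varepsilon=0$.*

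**Proof.** Fix an admissible plan and $t>0$. Conditionally on $\mathcal F_t$, the future of the state has the law generated by the continuation plan from $X_t$ [Stroock and Varadhan, 1979, Ch. 6]. By Fubini's theorem that plan is a.s. admissible. Hence

$$w_t\le V^\varepsilon(X_t)\quad\text{a.s.} \tag{4}$$

So if $V^\varepsilon$ is finite at one point, it is finite on a dense set, and $|(V^\varepsilon)^*|\le M$.

Let $\varphi$ touch $(V^\varepsilon)^*$ from above at $x$. We may assume that $\varphi\ge(V^\varepsilon)^*$ everywhere and that $\varphi$ is bounded together with its first two derivatives. Take admissible plans from points $x_k\to x$ with payoffs $J_k\to\varphi(x)$. Choose $t_k\downarrow0$ with $\varphi(x_k)-J_k=o(t_k)$.

By (4), the controls lie a.e. in $\mathbf C(X_t,\varphi(X_t))$, and $w_{t_k}\le\varphi(X_{t_k})$. Itô's formula gives

$$J_k-\varphi(x_k)\le\mathbb E\int_0^{t_k}e^{-\rho t}\big[\varepsilon\operatorname{tr}(a\nabla^2\varphi)+H(\cdot,\varphi,\nabla\varphi)-\rho\varphi\big](X_t)\,dt .$$

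The bracket is usc and bounded above. Dividing by $t_k$ and passing to the limit shows that it is nonnegative at $x$. The same argument applies to $V$. ∎

**Lemma 3.2** *Let $\varepsilon>0$. If $z$ is bounded, Lipschitz and semiconvex, and satisfies "$\le$" in (3) a.e., then $z\le V^\varepsilon$.*

**Proof.** Choose a Borel feedback $c(x)$ that attains $H(x,z(x),\nabla z(x))$ for a.e. $x$, and let $J$ be its payoff. For mollifications $z_j$ of $z$,

$$z_j(x)=\mathbb E\int_0^\infty e^{-\rho t}\big[\rho z_j-f(\cdot,c(\cdot))\cdot\nabla z_j-\varepsilon\operatorname{tr}(a\nabla^2z_j)\big](X_t)\,dt .$$

The brackets are uniformly bounded above. They converge a.e. to a limit not exceeding $f_0(\cdot,c(\cdot))$. Since $X_t$ has a density, Fatou's lemma gives $z\le J$ everywhere. Therefore $w_t=J(X_t)\ge z(X_t)\ge D(X_t,c(X_t))$ a.e., and the feedback is admissible. ∎

**Lemma 3.3** *Let $v$ be a subsolution of (3) with $\varepsilon=0$. Then $\mathbf C(x,v_*(x)+\tau)\ne\emptyset$ for all $x$. If $\tau=0$, then $v\le V$.*

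**Proof.** The points where $v$ can be touched from above are dense, and $\mathbf C(x,v(x)+\tau)\neq\emptyset$ at those points. Compactness of $\mathbf C$ and upper semicontinuity of $v$ extend this to every $x$. Taking $x_k\to x$ with $v(x_k)\to v_*(x)$ gives the first claim.

For the second we use the weak decrease theorem [Clarke et al., 1998, Ch. 4, §6]. Let $F$ be a bounded multifunction with closed graph and nonempty convex values, and let $\varphi$ be lower semicontinuous on an open set. Suppose $\min_{e\in F}e\cdot\zeta\le0$ for every proximal subgradient $\zeta$ of $\varphi$, at every point. Then from each point there is a trajectory of $F$ along which $\varphi$ does not exceed its initial value, as long as it stays in the open set.

Apply this on $\{t>-1\}$ with

$$\varphi(t,x,j)=-j-e^{-\rho t}v(x),\qquad F=\operatorname{co}\{(1,f(x,c),e^{-\rho t}f_0(x,c)):c\in\mathbf C(x,v(x))\}.$$

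The hypothesis is the subsolution inequality. It follows that the ordinary chattering control problem with control sets $\mathbf C(x,v(x))$ has a value $U\ge v$.

That problem has optimal plans, by compactness of the set of trajectories, and their tails are optimal. Along such a plan $w(t)=U(x(t))\ge v(x(t))$, so the incentive constraint holds. Hence $V\ge U\ge v$. ∎

## 4 The Hamilton-Jacobi Equation and the Shock Condition

**Definition 4.1** *A* cliff *of a function $v$ is a triple $(y,\nu,\ell)$, with $|\nu|=1$ and $-\infty<\ell<v(y)$, such that $v\le\ell$ on $B(y-R\nu,R)$ for some $R>0$.*

*A* $\tau$-shock subsolution *is a subsolution $v$ of (3) with $\varepsilon=0$ such that*

$$\int_\ell^{v(y)}h_\tau(y,u,\nu)\,du\ge0\quad\text{at every cliff }(y,\nu,\ell)\text{ of }v. \tag{5}$$

*$W_\tau$ is the supremum of all $\tau$-shock subsolutions. For $\tau=0$ we speak of shock subsolutions and write $W$.*

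**Remark 4.2** The definition does not involve $\sigma$. By Lemma 3.3, the control sets occurring in (5) are nonempty, and $W\le V$.

To see where (5) comes from, insert a layer $U((x-y)\cdot\nu/\varepsilon)$ in (3). The terms of order $1/\varepsilon$ give $(a\nu\cdot\nu)U''+h(y,U,\nu)U'=0$. Integration across the layer removes the first term. ∎

We first show that noise forces (5).

**Proposition 4.3** *Let $v_k$ be subsolutions of (3) with parameters $\varepsilon_k>0$ and $\tau_k$, both tending to $0$, and let $|v_k|\le M$. Then $v(x)=\limsup_{k\to\infty,\,x'\to x}v_k(x')$ is a shock subsolution.*

**Proof.** The Hamiltonian is usc, so $v$ is a subsolution by the standard stability argument [Crandall et al., 1992, §6]. Suppose that (5) fails at a cliff $(y,\nu,\ell)$, and put $b=v(y)$.

For $0<\delta<b-\ell$, mollification gives a smooth bounded nondecreasing function $g$ with

$$h(y,u+\delta,\nu)+2\delta\le g(u)\,a(y)\nu\cdot\nu\le h(y,u+2\delta,\nu)+2\delta .$$

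Let $P(u)=-\int_{\ell+\delta}^ug$, and fix $\delta$ so small that $\gamma:=P(b+\delta)>0$. Since $P$ is concave, it is negative below $\ell+\delta$ and positive on $(\ell+\delta,b+\delta]$. By (2), for $(x,\nu')$ near $(y,\nu)$ and $k$ large,

$$h_{\tau_k}(x,u,\nu')\le g(u)\,a(x)\nu'\cdot\nu'-\delta\quad\text{for all }u. \tag{6}$$

Take a smooth $\chi$ that vanishes exactly on $(-\infty,0]$, with $0\le\chi'\le1$ and $\chi'=1$ on $[\gamma,\infty)$. Then $G=\chi\circ P$ satisfies

$$G'+g=(1-\chi'(P))\,g\le0\quad\text{on }(-\infty,b+\delta], \tag{7}$$

because on this interval $g(u)>0$ implies $P(u)\ge\gamma$.

Let $L=5\rho M/\delta$ and

$$\psi_k(u)=\int_\ell^u\frac{ds}{L+G(s)/\varepsilon_k}.$$

On $(-\infty,b+\delta]$ these functions converge uniformly to $\psi(u)=\min\{u-\ell,\delta\}/L$.

Choose $R$ with $v\le\ell$ on $B(y-2R\nu,2R)$, and set $\phi(x)=|x-y+R\nu|-R$. The function $\psi(v)-\phi$ equals $\delta/L$ at $y$. It is smaller where $\phi>0$. At points $x\neq y$ with $\phi(x)\le0$ we have $v(x)\le\ell$, so it is at most $|\phi(x)|$. Thus $y$ is a strict local maximum point.

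Since $v_k\le b+\delta$ near $y$ for large $k$, along a subsequence $\psi_k(v_k)-\phi$ has local maxima at points $x_k\to y$. Put

$$u_k=v_k(x_k),\qquad\nu_k=\nabla\phi(x_k),\qquad\mu_k=L+G(u_k)/\varepsilon_k .$$

A function $\psi_k^{-1}(\phi+\text{const})$ touches $v_k$ from above at $x_k$. Its gradient is $\mu_k\nu_k$ and its Hessian is $\mu_k\big(\nabla^2\phi+\varepsilon_k^{-1}G'(u_k)\nu_k\otimes\nu_k\big)$. By (1), (6) and (7), for large $k$,

$$-2\rho M\le\mu_k\big[\varepsilon_k\operatorname{tr}(a\nabla^2\phi)+G'(u_k)\,a\nu_k\cdot\nu_k+h_{\tau_k}(x_k,u_k,\nu_k)\big]\le-L\delta/2 .$$

This contradicts the choice of $L$. ∎

The converse is harder, because a shock subsolution may have jumps and steep slopes at all scales. The next lemma shows that a rise across a thin shell behaves almost like a jump.

**Lemma 4.4** *Let $v$ be a $\tau$-shock subsolution with $|v|\le N$, where $N\ge M$. Let $0<s<R$ and $\eta>0$. Suppose that $v\le\ell$ on $\bar B(m,R-s)$ and that $v\ge\ell+\eta$ at some point of $\bar B(m,R)$. Then there is $y'\in\bar B(m,R)$ with $v(y')>\ell$ and*

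$$\bar h_\tau\Big(y',\ell+\eta,v(y'),\frac{y'-m}{|y'-m|}\Big)\ge-\frac{4\rho Ns}{\eta}.$$

**Proof.** Let $t\in(R-s,R]$ be the distance from $m$ to the closed set $\{v\ge\ell+\eta\}$. If $\sup_{B(m,t)}v<\ell+\eta$, then $v$ has a cliff at a nearest point $y'$ of that set, with lower level below $\ell+\eta$. The claim follows from (5) and the monotonicity of $\bar h_\tau$.

Otherwise the supremum equals $\ell+\eta$. On the shell $R-s\le|x-m|<t$ consider

$$v(x)-\frac{\eta}{2s}\big(|x-m|-R+s\big)-\frac{\beta}{t-|x-m|}.$$

For small $\beta>0$ this function exceeds $\ell$ somewhere. It is below $\ell$ on the inner sphere and tends to $-\infty$ at the outer one. So it has an interior maximum point $y'$, and $\ell<v(y')<\ell+\eta$.

The test function has gradient $\mu\nu'$ at $y'$, where $\nu'=(y'-m)/|y'-m|$ and $\mu\ge\eta/(2s)$. By (1), $\mu h_\tau(y',v(y'),\nu')\ge-2\rho N$. Monotonicity in $u$ gives the claim. ∎

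**Proposition 4.5** *Let $v$ be a $\tau$-shock subsolution and $0<\theta\le1$. There is $r>0$ such that, for all small $\varepsilon>0$, some bounded Lipschitz semiconvex function $z$ satisfies*

$$z(x)\ge v(y)-\theta\quad\text{whenever }|x-y|\le r/2, \tag{8}$$

$$\rho z\le\varepsilon\operatorname{tr}(a\nabla^2z)+H_{\tau+\theta}(x,z,\nabla z)+\theta\quad\text{a.e.} \tag{9}$$

**Proof.** Let $N\ge M$ bound $|v|$. The constants $C$, and those implicit in $O(\cdot)$, depend neither on $\varepsilon$ nor on the points considered.

*Step 1: the profiles.* Mollify, in all the variables $(y,u,\xi)\in\mathbb R^{2n+1}$, the bounded function

$$\frac{h_{\tau+\theta/2}(y,u,\hat\xi)}{a(y)\hat\xi\cdot\hat\xi},\qquad\hat\xi=\xi/|\xi| .$$

The result $g$ is bounded and has bounded derivatives of every order. If the mollifier has small support, then (2) and the uniform continuity of $a$ give $\delta>0$ such that

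$$h_{\tau+\theta/4}(x,u',\nu)\le g(y,u,\xi)\,a(x)\nu\cdot\nu\le h_{\tau+3\theta/4}(x,u',\nu) \tag{10}$$

whenever $|\nu|=1$ and $|x-y|,\ |u-u'|,\ |\xi-\nu|\le\delta$.

Put $\kappa=\theta/(10\Lambda)$ and $\gamma=\kappa^2/(1+\|g_u\|_\infty)$. Take a smooth $\chi$ with $0\le\chi'\le1$, $\chi=0$ on $(-\infty,\gamma/2]$ and $\chi'=1$ on $[\gamma,\infty)$. For $-N-2\le q<b\le N$ define

$$\Gamma=\int_q^b\big(g(y,u,\xi)-\kappa\big)du,\qquad G(y,\xi,b,q)=\kappa(b-q)+\chi(\Gamma).$$

The ratio $G/\varepsilon$ will be the slope, at height $q$, of a profile with top $b$. There is $\gamma_1>0$ such that $G=\kappa(b-q)$ for $b-q\le\gamma_1$. We claim that

$$\int_q^bg(y,u,\xi)\,du\ge2\kappa(b-q)\quad\Longrightarrow\quad G_q+g(y,q,\xi)\ge0. \tag{11}$$

Indeed, $G_q+g(y,q,\xi)=(1-\chi'(\Gamma))(g(y,q,\xi)-\kappa)$, so we may assume $g(y,q,\xi)<\kappa$. The hypothesis of (11) then forces $b-q\ge\kappa/(1+\|g_u\|_\infty)$. Hence $\Gamma\ge\kappa(b-q)\ge\gamma$ and $\chi'(\Gamma)=1$.

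Next let

$$S(y,\xi,b,q)=\int_q^b\Big(\frac1{G(y,\xi,b,u)}-\frac1{\kappa(b-u)}\Big)du,\qquad T=Kb+\frac{\log(b-q)}\kappa+S .$$

The function $S$ vanishes for $b-q\le\gamma_1$, and it is bounded together with its derivatives. Take $K=1+\|S_b\|_\infty$. Then $T$ is bounded above and

$$T_q=-1/G,\qquad T_b\ge1,\qquad|T_y|+|T_\xi|\le C. \tag{12}$$

Finally, fix $0<r\le\delta/2$ such that $f$, $f_0$ and $D$ change by at most $\theta/2$ when the state moves by at most $2r$.

*Step 2: the envelope.* Writing $\xi=(y-x)/r$, set

$$\Psi(x,q;y,b)=\frac r2(1-|\xi|^2)+\varepsilon T(y,\xi,b,q),$$

$$z(x)=\sup\{q\ge-N-1:\ q<v(y)\text{ and }\Psi(x,q;y,v(y))\ge0\text{ for some }y\}.$$

If $|\xi|\le1/2$ and $q=v(y)-\theta$, then $\Psi\ge3r/8-C\varepsilon$. This proves (8) for small $\varepsilon$.

The inequality $\Psi\ge0$ implies $|\xi|\le2$ for small $\varepsilon$. It also bounds $b-q$ below by a positive number depending on $\varepsilon$ but not on $x$. Since $v$ is usc and $\Psi$ increases with $b$, the supremum is attained.

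Fix $x$. Put $q=z(x)$, let $y$ attain the supremum, and put $b=v(y)$. By the maximality of $q$,

$$\Psi(x,q;y',v(y'))\le0=\Psi(x,q;y,b)\quad\text{whenever }v(y')>q. \tag{13}$$

The equation $\Psi(x',Q(x');y,b)=0$ defines a smooth function $Q$ near $x$, with $Q\le z$ and $Q(x)=z(x)$. For fixed $\varepsilon$, the size of the neighborhood and a bound on the $C^2$ norm of $Q$ can be chosen independently of $x$. As $z$ is bounded, it is therefore Lipschitz and semiconvex.

Where $z$ is twice differentiable, $\nabla z=\nabla Q$ and $\nabla^2z\ge\nabla^2Q$. So it suffices to prove (9) for $Q$ at $x$. By (12), $\varepsilon\nabla Q=G\,(\xi-\varepsilon S_\xi/r)$. Differentiate once more, and note that $|G_\xi|\le CG$, since $G_\xi=0$ for $b-q\le\gamma_1$. This gives

$$\nabla Q=\frac G\varepsilon\,\xi+O(G),\qquad\varepsilon\nabla^2Q=\frac{GG_q}\varepsilon\,\xi\otimes\xi+O(G). \tag{14}$$

*Step 3: contact near the top.* Suppose $b-q\le\gamma_2$, where $0<\gamma_2<\min\{\gamma_1,\theta/2\}$ is chosen below. Then $G=\kappa(b-q)$ and $\nabla Q=G\xi/\varepsilon$.

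The function $\Theta(u)=\varepsilon\big(Ku+\kappa^{-1}\log(u-q)\big)$ is an increasing diffeomorphism of $(q,\infty)$ onto $\mathbb R$. Near $y$ we have $v<q+\gamma_1$. So (13) says that

$$y'\mapsto\Theta^{-1}\Big(\frac{|y'-x|^2}{2r}-\frac r2\Big)$$

touches $v$ from above at $y$. Its gradient there is $\nabla Q(x)/(1+KG)$.

Multiplying the subsolution inequality by $1+KG$, we find $c\in\mathbf C(y,b+\tau)$ with

$$f(y,c)\cdot\nabla Q+\tau|\nabla Q|+f_0(y,c)-\rho b\ge-CG .$$

By the choice of $r$ and $\gamma_2$, this control belongs to $\mathbf C(x,q+\tau+\theta)$, and

$$H_{\tau+\theta}(x,q,\nabla Q)-\rho q\ge\frac\theta2|\nabla Q|-\frac\theta2-CG .$$

Since $G_q=-\kappa$ and $|\xi|\le2$, (14) gives

$$\varepsilon\operatorname{tr}(a\nabla^2Q)\ge-\frac\theta5|\nabla Q|-CG .$$

These constants do not depend on $\gamma_2$. Fix $\gamma_2$ with $2C\kappa\gamma_2\le\theta/2$. Adding the two inequalities proves (9).

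*Step 4: contact far from the top.* Suppose $b-q>\gamma_2$, and let $\eta=\frac12\min\{\gamma_2,\delta\}$. The function $T$ is bounded when its last two arguments differ by at least $\eta$. Hence (13) gives $|\xi|=1+O(\varepsilon)$, and

$$|y'-x|^2\ge|y-x|^2-C\varepsilon\quad\text{whenever }v(y')>q+\eta .$$

Let $m=(x+y)/2$ and $R=|y-x|/2$. By the parallelogram law,

$$|y'-m|^2\ge R^2+\tfrac12|y'-y|^2-C\varepsilon\quad\text{whenever }v(y')>q+\eta. \tag{15}$$

Thus Lemma 4.4 applies with $\ell=q+\eta$ and $s=O(\varepsilon)$. It yields $y'\in\bar B(m,R)$ with $v(y')>q+\eta$ and

$$\bar h_\tau(y',q+2\eta,v(y'),\nu')\ge-C\varepsilon,\qquad\nu'=\frac{y'-m}{|y'-m|}.$$

By (15), $|y'-y|\le C\sqrt\varepsilon$, and so $|\nu'-\xi|\le C\sqrt\varepsilon$.

We need to know that $v(y')$ is not much larger than $b$. Since $y'\in\bar B(m,R)$, the vector $\xi'=(y'-x)/r$ satisfies $|\xi'|\le|\xi|$. So (13) implies $T(y',\xi',v(y'),q)\le T(y,\xi,b,q)$, and (12) gives $v(y')\le b+C\sqrt\varepsilon$. For small $\varepsilon$ we obtain

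$$\bar h_\tau(y',q+2\eta,b+2\eta,\nu')\ge-C\varepsilon .$$

Apply the left inequality of (10) with $(y',u+2\eta,\nu')$ in place of $(x,u',\nu)$, and average over $u\in[q,b]$. For small $\varepsilon$,

$$\frac1{b-q}\int_q^bg(y,u,\xi)\,du\ge\frac{\theta/4-C\varepsilon}\Lambda\ge2\kappa .$$

By (11), $G_q\ge-g(y,q,\xi)$. With $\nu=\xi/|\xi|$, (14) and the right inequality of (10) now give

$$\varepsilon\operatorname{tr}(a\nabla^2Q)\ge-\frac G\varepsilon\,h_{\tau+3\theta/4}(x,q,\nu)-C .$$

The set $\mathbf C(x,q+\tau+\theta)$ is nonempty, by (8) and Lemma 3.3. So (1) and (14) give

$$H_{\tau+\theta}(x,q,\nabla Q)\ge\frac G\varepsilon\,h_{\tau+\theta}(x,q,\nu)-C .$$

The sum of the two right sides is at least $\theta\kappa\gamma_2/(4\varepsilon)-C$. This proves (9) for small $\varepsilon$. ∎

**Theorem 4.6** *Let Assumption 2.1 hold.*

*(i) Either $W\equiv-\infty$, or $W$ is a shock subsolution with $|W|\le M$. Moreover,*

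$$W(x)=\limsup_{(\varepsilon,\tau,y)\to(0,0,x),\ \tau\ge0}V^\varepsilon_\tau(y). \tag{16}$$

*(ii) $\ \sup_{\tau<0}W_\tau\le\liminf_*V^\varepsilon\le\limsup^*V^\varepsilon\le W\le V$.*

*(iii) $\ W=\lim_{\tau\downarrow0}\liminf_*V^\varepsilon_\tau=\lim_{\tau\downarrow0}\limsup^*V^\varepsilon_\tau$.*

**Proof.** Call $\overline V$ the right side of (16), and suppose that it is finite at a point $y$. Choose $(\varepsilon_k,\tau_k,y_k)$ realizing $\overline V(y)$. Apply Lemma 3.1 and Proposition 4.3 to $v_k=(V^{\varepsilon_k}_{\tau_k})^*$. This produces a shock subsolution $v$ with $-M\le v\le\overline V$ and $v(y)=\overline V(y)$.

In particular $|\overline V|\le M$ everywhere, so the construction applies at every $y$. A test function or a cliff of $\overline V$ at $y$ is also one of $v$. Since $\overline V$ is usc, it is a shock subsolution, and $\overline V\le W$.

Now let $v$ be any $\tau$-shock subsolution, and let $\tau'>\tau$, $\tau'\ge0$. Take $\theta$ so small that $\tau+\theta+\theta/\rho\le\tau'$, and take $z$ from Proposition 4.5. Then $z-\theta/\rho$ satisfies the hypothesis of Lemma 3.2 for $H_{\tau'}$. Using (8) and letting $\theta\to0$, we get

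$$v\le\liminf\nolimits_*V^\varepsilon_{\tau'} .$$

The case $\tau<0=\tau'$ gives the first inequality in (ii). The case $\tau=0<\tau'$ gives

$$W\le\lim_{\tau'\downarrow0}\liminf\nolimits_*V^\varepsilon_{\tau'}\le\lim_{\tau'\downarrow0}\limsup\nolimits^*V^\varepsilon_{\tau'}\le\overline V\le W .$$

Together with Remark 4.2, this proves the remaining claims. ∎

Maximality turns (5) into an equation at regular jumps of $W$.

**Proposition 4.7** *Let $W$ be finite, and let $y$ be a point of a $C^2$ hypersurface with unit normal $\nu$ at $y$. Suppose that, at $y$, $W$ tends to $W(y)$ from the side into which $\nu$ points, and to $\ell<W(y)$ from the other side. Then*

$$\int_\ell^{W(y)}h(y,u,\nu)\,du=0 .$$

**Proof.** For small $\eta>0$, the triple $(y,\nu,\ell+\eta)$ is a cliff. So the integral is nonnegative. Suppose that it is positive.

Choose $b\in(\ell,W(y))$ with $\bar h(y,\ell,b,\nu)>0$, and $R$ with $W\ge b$ on $B_0=B(y+2R\nu,2R)$. There is a control $c$ with $D(y,c)<b$ and $f(y,c)\cdot\nu>0$. Let $\phi(x)=R-|x-y-R\nu|$.

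Since $W_*(y)=\ell$, we can choose first $\eta\in(0,b-\ell)$ and then $r<R$ so that, for $x\in\bar B(y,r)$,

$$D(x,c)\le b-\eta,\qquad f(x,c)\cdot\nabla\phi(x)\ge\eta,$$

$$W(x)\ge\ell-\eta,\qquad\bar h(x,\ell-\eta,b-\eta,\nabla\phi(x))\ge0 .$$

Let $L=2\rho M/\eta$ and $\Sigma=\{x\in\bar B(y,r):|\phi(x)|\le s\}$. Take $s>0$ so small that $3Ls\le\eta$ and that the points of $\Sigma$ with $\phi=s$ or $|x-y|=r$ lie in $B_0$. Define the usc function

$$\widetilde W=\max\{W,\ b-2Ls+L\phi\}\ \text{ on }\Sigma,\qquad\widetilde W=W\ \text{ elsewhere}.$$

Where $\widetilde W=W$, it inherits both conditions of Definition 4.1. Any other point $x$ lies in the interior of $\Sigma$, or on the face $\phi=-s$ inside $B(y,r)$.

At such a point every test function has gradient $\mu\nabla\phi(x)$ with $\mu\ge L$, and the control $c$ gives the subsolution inequality. A cliff at $x$ must have normal $\nabla\phi(x)$, lower level at least $\ell-\eta$, and top at least $b-\eta$. So (5) holds as well.

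Hence $\widetilde W\le W$. But $\widetilde W\ge b-\eta>\ell$ in a neighborhood of $y$, a contradiction. ∎

## 5 Problems with an Adjustable Drift

As in the examples of [Barucci et al., 1998], we now vary the level of the outside option. We write $V[d]$, $V^\varepsilon[d]$, $W[d]$, and so on, when $D$ is replaced by $D+d$. Let $I$ be an open interval of levels.

**Assumption 5.1** *For every $d\in I$ and $\eta>0$ there is $\tau>0$ with the following property. If $D(x,c)+d\le M$ and $|e|\le\tau$, then some $c'\in\mathbf C$ satisfies*

$$f(x,c')=f(x,c)+e,\qquad f_0(x,c')\ge f_0(x,c)-\eta,\qquad D(x,c')\le D(x,c)+\eta .$$

This holds, for example, if $f(x,c)=f_1(x)+c$, the set $\mathbf C\subset\mathbb R^n$ is a closed ball, and $D+d>M$ on $\mathbb R^n\times\partial\mathbf C$ for all $d\in I$. It does not imply controllability: all incentive compatible velocities may point in nearly the same direction.

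### 5.1 Convergence of the value function

**Theorem 5.2** *Let Assumptions 2.1 and 5.1 hold. For every $d\in I$,*

$$\sup_{d'>d}W[d']\le\liminf\nolimits_*V^\varepsilon[d]\le\limsup\nolimits^*V^\varepsilon[d]\le W[d]. \tag{17}$$

*Consequently, for all $d\in I$ outside a countable set that does not depend on $\sigma$, $V^\varepsilon[d]\to W[d]$ a.e. as $\varepsilon\to0$. For each fixed $x$, convergence at $x$ holds for all but countably many $d\in I$.*

**Proof.** Let $d'>d$ in $I$, with $W[d']$ finite. Take $\eta>0$ with $2\eta+\eta/\rho\le d'-d$. Let $\tau\le\eta$ be given by Assumption 5.1 at the level $d'$. Choosing $e$ parallel to $p$ or to $\nu$, we see that

$$H[d'](x,u,p)-\eta\le H_{-\tau}[d](x,u-\eta/\rho,p),\qquad h[d'](x,u,\nu)\le h_{-\tau}[d](x,u-\eta/\rho,\nu)$$

whenever $u\le M$ and $\mathbf C[d'](x,u)\ne\emptyset$. Hence $W[d']-\eta/\rho$ is a $(-\tau)$-shock subsolution at the level $d$. Apply Theorem 4.6(ii) and let $\eta\to0$ to obtain (17).

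The function

$$d\mapsto\int_{\mathbb R^n}\max\{W[d](x),-M-1\}\,e^{-|x|}dx$$

is nonincreasing, so it has at most countably many discontinuities. At its continuity points the outer terms of (17) agree a.e. For the last claim, use the monotonicity of $d\mapsto W[d](x)$ instead. ∎

The outside option is often the value of another problem, which is itself affected by the noise. By (16), (17) and monotonicity in $d$, the theorem remains true if the noisy problem uses outside options $D^\varepsilon$ that converge uniformly to $D$.

### 5.2 Robustness of the deterministic value function

**Lemma 5.3** *Let Assumptions 2.1 and 5.1 hold, let $d\in I$, and suppose $D(y,c)+d<V[d](y)$. Then there is $\kappa>0$ such that*

$$V[d](y-t\omega)\ge V[d](y)-2\rho Mt\quad\text{for }0<t<\kappa,\ |\omega-f(y,c)|<\kappa .$$

**Proof.** Put $b=V[d](y)$. Take $\eta>0$ with $D(y,c)+d\le b-3\eta$, and take $\tau$ from Assumption 5.1. Choose $\kappa<\eta/(2\rho M)$ so small that, on the segments in question, $|f(x,c)-\omega|\le\tau$ and $D(x,c)+d\le b-2\eta$.

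By Assumption 5.1 and measurable selection, the state can move from $y-t\omega$ to $y$ with velocity $\omega$, using controls with $D+d\le b-\eta$. Continue from $y$ with an admissible plan whose payoff $J$ is close to $b$.

Since $|\dot w|\le2\rho M$, the continuation value on the segment is at least $J-2\rho Mt>b-\eta$. So the whole plan is admissible. Let $J\to b$. ∎

**Theorem 5.4** *Let Assumptions 2.1 and 5.1 hold and let $d\in I$.*

*(i) If $V[d]$ is finite everywhere and has no cliff, then $W[d]=V[d]$.*

*(ii) If $V[d]$ has a cliff at $y$, then $W[d](y)<V[d](y)$. Moreover, there are $\gamma,\delta>0$ such that for each $d'\in(d-\delta,d)$ there is a nonempty open set on which*

$$V^\varepsilon[d']\le V[d']-\gamma\quad\text{for all }\varepsilon<\delta,$$

*and on which $V[d']$ is finite.*

*(iii) If $V[d]=-\infty$ at some point, then $V^\varepsilon[d]\equiv-\infty$ for all small $\varepsilon$.*

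**Proof.** (i) By Lemmas 3.1 and 3.3, $V[d]^*$ is a subsolution and $V[d]^*\le V[d]$. So $V[d]$ is a subsolution, and (5) is vacuous.

(ii) Let $(y,\nu,\ell)$ be the cliff and put $b=V[d](y)$. Suppose some control has $D(y,c)+d<b$ and $f(y,c)\cdot\nu\ge0$. Apply Lemma 5.3 with a velocity such that $\omega\cdot\nu>0$. For small $t$ the point $y-t\omega$ lies in the ball where $V[d]\le\ell$, yet its value is at least $b-2\rho Mt$. This is impossible. Hence

$$h[d](y,u,\nu)<0\quad\text{for all }u<b\text{ with }\mathbf C[d](y,u)\neq\emptyset .$$

If $W[d](y)=b$, then $(y,\nu,\ell)$ is also a cliff of $W[d]\le V[d]$, and it violates (5). So $W[d](y)<b-2\gamma$ for some $\gamma>0$.

For $d'<d$ we have $V^\varepsilon[d']\le V^\varepsilon_{d-d'}[d]$. By (16) there is $\delta>0$, with $d-\delta\in I$, such that $V^\varepsilon[d']\le b-2\gamma$ on $B(y,\delta)$ whenever $\varepsilon<\delta$ and $d-\delta<d'<d$.

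Letting $t\to0$ along an admissible plan from $y$, we find $c$ with $D(y,c)+d\le b$. Thus $D(y,c)+d'<b\le V[d'](y)$. By Lemma 5.3, $V[d']\ge b-\gamma$ on a nonempty open subset of $B(y,\delta)$.

(iii) Since $W[d]\le V[d]$, Theorem 4.6(i) gives $W[d]\equiv-\infty$. If $V^\varepsilon[d]\not\equiv-\infty$ along a sequence $\varepsilon\to0$, then Lemma 3.1 and (16) would give $W[d]\ge-M$. ∎

By part (ii), the loss is not confined to the null sets or the exceptional levels of Theorem 5.2.

## 6 Examples

In both examples $n=1$ and $M=1$, and $x$ may be read as the logarithm of a common stock.

### 6.1 Cooperation or plunder

Let $\mathbf C=\{0,1\}$ and $\sigma=1$. Plunder ($c=0$) has $f=-\beta\le0$, $f_0=0$ and $D=-1$, so it is always available. Cooperation ($c=1$) has $f=\alpha\ge0$, $f_0=\rho$ and $D=\Delta(x)$. Here $\Delta$ is bounded, continuous and strictly decreasing, with $\Delta(+\infty)<1<\Delta(-\infty)$.

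Without noise, cooperation can last forever if $\Delta(x)\le1$, and can never start otherwise. So $V=\mathbf 1_{\{\Delta\le1\}}$. Put

$$\lambda_+=\frac{\alpha+\sqrt{\alpha^2+4\varepsilon\rho}}{2\varepsilon},\qquad\lambda_-=\frac{\beta+\sqrt{\beta^2+4\varepsilon\rho}}{2\varepsilon},\qquad\pi_\varepsilon=\frac{\lambda_+}{\lambda_++\lambda_-}.$$

**Proposition 6.1** *If $\Delta>\pi_\varepsilon$ everywhere, then $V^\varepsilon\equiv0$. Otherwise it is optimal to cooperate exactly on $\{\Delta\le\pi_\varepsilon\}$.*

**Proof.** Cooperation exactly on $[y,\infty)$ has the $C^1$ payoff

$$U_y(x)=\begin{cases}\pi_\varepsilon e^{\lambda_-(x-y)},&x<y,\\ 1-(1-\pi_\varepsilon)e^{-\lambda_+(x-y)},&x\ge y.\end{cases}$$

This rule is admissible if $\Delta(y)\le\pi_\varepsilon$.

Let $y\in(-\infty,+\infty]$ be the largest value such that no admissible plan, from any initial state, cooperates below $y$, up to null sets. If $y=+\infty$, then $V^\varepsilon\equiv0$. If $y$ is finite, then $U_y'>0$ and Itô's formula give $V^\varepsilon\le U_y$. By (4), cooperation can occur only where $\Delta\le U_y$. The maximality of $y$ then forces $\Delta(y)\le\pi_\varepsilon$, and equality holds by the first paragraph. ∎

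If $\alpha+\beta>0$, then $\pi_\varepsilon\to\alpha/(\alpha+\beta)$. The limit threshold, when it exists, solves

$$\int_0^1h(y,u,1)\,du=\alpha(1-\Delta(y))-\beta\Delta(y)=0 .$$

The speed of plunder, which plays no role in $V$, thus determines the size of the trap. If $\Delta(+\infty)>\alpha/(\alpha+\beta)$, the deterministic economy attains the first best on a half-line, while $V^\varepsilon\equiv0$ for all small $\varepsilon$.

If $\alpha=\beta=0$, then $h\equiv0$ and $W=V$, but $\pi_\varepsilon=1/2$. The same happens at all nearby levels $d$. So Assumption 5.1 cannot be dropped from Theorem 5.2.

### 6.2 A continuum of growth rates

Let $\hat x$ be the projection of $x$ on $[-3,3]$. Take $\mathbf C=[-8,8]$, $I=(-1,1)$ and

$$f=c,\qquad f_0=\rho\min\{1,(1+2c)^+\},\qquad D=\max\{c-\hat x,\ -c-5\}.$$

Faster growth requires a higher promise, and wealth relaxes the requirement. For $u\in[0,1]$, the set $\mathbf C[d](x,u)=[d-u-5,\ u-d+\hat x]$ is a nonempty subset of $(-7,5)$. So Assumption 5.1 holds. Moreover $h[d](x,u,1)=u-d+\hat x$, as in Burgers' equation.

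**Proposition 6.2** *For every $d\in I$,*

$$V[d]=\mathbf 1_{[d-1,\infty)},\qquad W[d]=\mathbf 1_{[d-1/2,\infty)} .$$

*For every $\sigma$ as in Assumption 2.1, $V^\varepsilon[d](x)\to W[d](x)$ at all $x\ne d-1/2$.*

**Proof.** For $x\ge d-1$ the control $c\equiv0$ is admissible and pays $1$. Starting from $x<d-1$, the state decreases and the controls satisfy $-c\ge1-w+\zeta$, where $\zeta=d-1-\hat x>0$. So $k=\inf_t(1-w(t))$ satisfies $k\ge\min\{1,2k+2\zeta\}$, which forces $k=1$. The feedback $c=\hat x-d$ is admissible, so $V[d](x)=0$.

The function $\mathbf 1_{[d-1/2,\infty)}$ is a subsolution: use $c=0$ where it equals $1$, and any available control elsewhere. It satisfies (5), since $\int_\ell^1(u-\frac12)\,du\ge0$ for $0\le\ell<1$. Thus it lies below $W[d]$.

Let $y=\inf\{W[d]>0\}\ge d-1$, and suppose $y<d-1/2$. If $W[d](y)>0$, the cliff $(y,1,0)$ has mean speed $W[d](y)/2-d+y<0$, contrary to (5). So $W[d](y)=0$.

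By upper semicontinuity, $W[d](x)-d+\hat x<-1/2$ on some interval $[y,y+s)$. For small $\eta>0$, the function

$$W[d](x)-\eta\,\frac{(x-y)^2}{y+s-x}$$

has a positive maximum at an interior point of this interval. There the test function has positive slope, and every available control has $f<0=f_0$. The subsolution inequality gives $W[d]\le0$ at that point, a contradiction.

The convergence follows from (17). ∎

## 7 Conclusions

For bounded problems with nondegenerate noise and an adjustable drift, we have identified the small noise limit of the second best, almost everywhere and at all but countably many levels of the outside option. The limit is the same for every covariance. It is obtained by adding one condition to the HJB equation: at a threshold, the best incentive compatible speed must be nonnegative on average over all the continuation values that the jump skips. The deterministic value function fails this test at each of its cliffs.

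The analysis uses a single continuation value and noise in every direction of the state space. Degenerate noise, and several agents with separate continuation values, are not covered.
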